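\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S}
\newcommand{\T}{\mathbb T}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\rR}{\rho_{\mathrm R}}
\newcommand{\cp}{\xrightarrow{\,p\,}}

\begin{document}

\title{Exact limits and recovery threshold of robust functional canonical correlation analysis by basis expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

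\begin{abstract}
We study robust canonical analysis of $n$ pairs of curves from a Gaussian scale mixture, each curve being projected on $d$ basis functions, with $d\to\infty$ and $d/n\to0$. The first canonical correlation has size $\theta\sqrt{d/n}$, its directions are approximated by the basis, and the other correlations are negligible. For Fisher--consistent association measures with a suitable first order expansion, we find the exact limits of the estimated correlation and of the accuracy of the estimated directions. For Gaussian curves, the Spearman, Kendall and quadrant estimators carry information on the true directions exactly when $\theta>1$, and no estimator does so when $\theta<1$. Their loss of efficiency therefore costs nothing at the threshold. The limits are unchanged by $o(\sqrt{nd})$ arbitrary outliers.
\end{abstract}

\section{Introduction}

Canonical correlation analysis describes the dependence between two random curves through their most correlated linear summaries. Leurgans et al.\ (1993) showed that its sample version has to be regularized, since enough freedom in the weight functions produces a perfect correlation out of noise. Robust versions replace the Pearson correlation by a resistant measure of association. They were introduced by Alvarez et al.\ (2019), who restrict the weights to the span of $d$ basis functions, and by Boente and Kudraszow (2020), who also allow a roughness penalty. Both papers prove consistency.

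Consistency leaves open the questions that motivate regularization. How much association does a robust procedure extract from noise? How strong must a true correlation be for the estimated directions to have any relation to the true ones? How much of this is due to using a robust measure?

For the Pearson correlation and Gaussian vectors, random matrix theory answers such questions; see Wachter (1980), Bao et al.\ (2019), Bykhovskaya and Gorin (2023) and, for optimal procedures and lower bounds, Du et al.\ (2026). A robust estimator is not an eigenvector. It maximizes a nonconcave and often discontinuous function on a product of two spheres. Its asymptotic variance in fixed dimension was studied by Alfons et al.\ (2017). For projection pursuit on a single high--dimensional Gaussian cloud, Montanari and Zhou (2024) and Huang et al.\ (2026) use spin glass ideas to study which projections algorithms can find. We know of no earlier exact limit for a robust canonical correlation in growing dimension.

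This paper gives such limits for the basis expansion estimator. We assume that $d\to\infty$ and $d/n\to0$, and that a single canonical correlation, of size $\theta\sqrt{d/n}$, is not negligible. The answer is a convex variational problem in one variable, which we solve for the Spearman, Kendall and quadrant correlations at Gaussian processes. Their efficiencies at independence are $9/\pi^2$, $9/\pi^2$ and $4/\pi^2$, which would suggest the recovery thresholds $\theta=\pi/3$, $\pi/3$ and $\pi/2$. In fact all three thresholds equal $1$, and no estimator has a smaller one. The quadrant correlation keeps this threshold for heavy--tailed processes, including the Cauchy process. Kendall's correlation does not.

The proof identifies the estimated correlation with the ground state energy of a bipartite spherical spin glass. The covariance of that model is not convex, so the usual Parisi formula does not apply to it. Our lower bound uses the comparison with a one--species model that Bates and Sohn (2025) made for balanced spin glasses, together with the formula of Chen and Sen (2017). Our upper bound adapts the maximum principle argument of Mourrat (2021), which relies on the synchronization mechanism of Panchenko (2015). A one--species reduction for Ising spins is due to Chen, Issa and Mourrat, and we claim no priority for the ground state formula without signal. We prove in full the spherical version with signal that is needed here.

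Section 2 fixes the model and the association measures, and Section 3 defines the estimators. The results are stated and discussed in Section 4, and Section 5 concludes. The Appendix contains the proofs.

\section{Preliminaries}

Let $\cH$ be a separable Hilbert space. We consider random elements of $\cH\times\cH$ of the form
\begin{equation}\label{model}
(X,Y)=\mu+S\,(G_1,G_2).
\end{equation}
Here $(G_1,G_2)$ is centred Gaussian with covariance blocks $\Gamma_{11},\Gamma_{12},\Gamma_{21},\Gamma_{22}$, and $S>0$ is an independent random variable. Apart from a possible atom at $\mu$, every elliptical law with scatter of infinite rank has this form (Boente et al., 2014). We write $P_r$ for the law of $S(N_1,N_2)$ when $N_1,N_2$ are standard normal with correlation $r$ and independent of $S$. In all later formulas, $N_1$ and $N_2$ are independent.

\subsection{The classical approach}

The correlation between $\langle u,G_1\rangle$ and $\langle v,G_2\rangle$ is
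\[
r(u,v)=\frac{\langle u,\Gamma_{12}v\rangle}{\{\langle u,\Gamma_{11}u\rangle\langle v,\Gamma_{22}v\rangle\}^{1/2}} .
\]
We assume that it attains its maximum $\rho_0$ at a pair $(\phi_1,\psi_1)$, the first canonical directions. As in Leurgans et al.\ (1993) and Boente and Kudraszow (2020), the accuracy of a direction $u$ is measured by
\[
\cL^X(u,\phi_1)=\frac{\langle u,\Gamma_{11}\phi_1\rangle^2}{\langle u,\Gamma_{11}u\rangle\langle\phi_1,\Gamma_{11}\phi_1\rangle},
\]
and $\cL^Y(v,\psi_1)$ is defined in the same way from $\Gamma_{22}$. The second canonical correlation $\rho_1$ is the supremum of $r(u,v)$ subject to $\cL^X(u,\phi_1)=\cL^Y(v,\psi_1)=0$.

Scale $u,v,\phi_1,\psi_1$ so that their Gaussian scores have variance one. The first order conditions are then $\Gamma_{12}\psi_1=\rho_0\Gamma_{11}\phi_1$ and $\Gamma_{21}\phi_1=\rho_0\Gamma_{22}\psi_1$, and they give
\begin{equation}\label{rankone}
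|r(u,v)-\rho_0\langle u,\Gamma_{11}\phi_1\rangle\langle v,\Gamma_{22}\psi_1\rangle|\le\rho_1 .
\end{equation}

\subsection{Association measures}

An association measure $\rR$ assigns a number in $[-1,1]$ to each bivariate law $Q$. It is unchanged by increasing affine maps of either variable, and it changes sign when one variable does. Let $(U,V)$, $(U',V')$ and $(U'',V'')$ be independent with law $Q$. The quadrant, Kendall and Spearman measures are
\begin{align*}
\rho_{\mathrm Q}&=\sin\big[\tfrac\pi2\,\E\{\sgn(U-\operatorname{med}U)\sgn(V-\operatorname{med}V)\}\big],\\
\rho_{\mathrm K}&=\sin\big[\tfrac\pi2\,\E\{\sgn(U-U')\sgn(V-V')\}\big],\\
\rho_{\mathrm S}&=2\sin\big[\tfrac\pi2\,\E\{\sgn(U-U')\sgn(V-V'')\}\big],
\end{align*}
where $\operatorname{med}$ is the midpoint of the set of medians.

The measure of Gnanadesikan and Kettenring (1972) based on the median absolute deviation is $\rho_{\mathrm{GK}}=(s_+^2-s_-^2)/(s_+^2+s_-^2)$, where $s_\pm=\operatorname{mad}\{U/\operatorname{mad}(U)\pm V/\operatorname{mad}(V)\}$. We set it to zero when a denominator vanishes.

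\section{Robust canonical analysis in the basis expansion domain}

Let $\cH_d$ be the span of $d$ linearly independent basis functions. Given data $(X_i,Y_i)$, $1\le i\le n$, let $r_n(u,v)$ be the value of $\rR$ at the empirical law of the pairs $(\langle u,X_i\rangle,\langle v,Y_i\rangle)$. The estimated canonical correlation is
\[
\widehat\rho=\sup_{u,v\in\cH_d\setminus\{0\}}|r_n(u,v)| .
\]
Put $\eps_n=\sqrt{d/n}$. The estimated directions are any nonzero $\widehat\phi,\widehat\psi\in\cH_d$ such that
\begin{equation}\label{est}
|r_n(\widehat\phi,\widehat\psi)|\ge\widehat\rho-o_p(\eps_n).
\end{equation}
Exact maximizers are the estimators of Alvarez et al.\ (2019). They are also the estimators (3.7) of Boente and Kudraszow (2020) when the penalty is zero.

\section{Limit behaviour}

Let $\cC$ be the family of intersections of at most four open or closed half--planes of $\R^2$. We use the following assumptions.

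\begin{description}
\item[C1] We have $d=d_n\to\infty$ and $d/n\to0$. The data are $n$ independent copies of \eqref{model}, of which at most $k_n=o(\sqrt{nd})$ have been replaced in an arbitrary way. The law of $S$ is fixed, while $\mu$ and the $\Gamma_{ij}$ may depend on $n$. The forms $\langle u,\Gamma_{11}u\rangle$ and $\langle v,\Gamma_{22}v\rangle$ are positive definite on $\cH_d$.

\item[C2] We have $\rho_0/\eps_n\to\theta\in[0,\infty)$ and $\rho_1/\eps_n\to0$. Moreover, $\sup_{u\in\cH_d}\cL^X(u,\phi_1)\to1$ and $\sup_{v\in\cH_d}\cL^Y(v,\psi_1)\to1$.

\item[C3] The measure is Fisher--consistent, that is, $\rR(P_r)=r$ for $|r|<1$.

\item[C4] There is a function $h:\R^2\to\R$ with the following two properties.

(a) It satisfies $h(s,t)=h(t,s)=-h(-s,t)$, and $h=\int 1_{C_w}\,\kappa(dw)$ for a measurable family of sets $C_w\in\cC$ and a finite signed measure $\kappa$.

(b) Let $\eta_k\to0$ be positive, and let $Q_k$ be laws on $\R^2$ such that
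\begin{equation}\label{regular}
\sup_{C\in\cC}|Q_k(C)-P_0(C)|=O(\eta_k),\qquad
\lim_{\delta\to0}\limsup_k\sup_{\substack{C\in\cC\\P_0(C)\le\delta}}\frac{|Q_k(C)-P_0(C)|}{\eta_k}=0 .
\end{equation}
Then $\rR(Q_k)=\int h\,dQ_k+o(\eta_k)$.
\end{description}

Assumption C4 is a form of Hadamard differentiability with influence function $h$. It concerns only the bivariate functional, and Lemma \ref{examples} below verifies it for the four measures of Section 2.2.

Let $\widehat h_{jk}(s)$ be the coefficients of $h(sN_1,sN_2)$ in the orthonormal Hermite basis. Put $c_{jk}=\E\,\widehat h_{jk}(S)^2$ and define
\begin{equation}\label{xi}
\xi(r_1,r_2)=\sum_{j,k}c_{jk}r_1^jr_2^k,\qquad
\omega(t)=\frac12\frac{d^2}{dt^2}\,\xi(t,t),\quad 0\le t<1 .
\end{equation}
Equivalently, $\xi(r_1,r_2)=\E\{h(SN_1,SN_2)h(SN_1',SN_2')\}$, where $(N_1,N_1')$ and $(N_2,N_2')$ are independent standard normal pairs with correlations $r_1$ and $r_2$. By C4(a), $c_{jk}=c_{kj}$, and $c_{jk}=0$ unless $j$ and $k$ are both odd.

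Let $\cG$ be the set of concave nonincreasing functions $g:[0,1)\to(0,\infty)$, and set
\begin{equation}\label{Lambda}
J(g)=\int_0^1\Big\{\omega(t)g(t)+\frac1{g(t)}\Big\}dt,\qquad
\Lambda(\theta)=\inf\{J(g):g\in\cG,\ \theta g(0)\le1\}.
\end{equation}

\begin{theorem}\label{main}
Assume C1--C4. For every $\theta\ge0$, the infimum in \eqref{Lambda} is finite and is attained at a unique $g_\theta$. The function $\Lambda$ is convex and differentiable, and the following hold.
\begin{enumerate}
\item[\rm(a)] $\sqrt{n/d}\;\widehat\rho\cp\Lambda(\theta)$.
\item[\rm(b)] $\cL^X(\widehat\phi,\phi_1)\cp\Lambda'(\theta)$ and $\cL^Y(\widehat\psi,\psi_1)\cp\Lambda'(\theta)$.
\item[\rm(c)] Let $\theta_c=1/g_0(0)$. Then $\theta_c\ge\sqrt{\omega(0)}\ge1$. If $\theta\le\theta_c$, then $\Lambda(\theta)=\Lambda(0)$ and $\Lambda'(\theta)=0$. If $\theta>\theta_c$, then $\Lambda(\theta)>\Lambda(0)$ and $\Lambda'(\theta)>0$.
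\end{enumerate}
\end{theorem}

The limits depend neither on the basis nor on $\Gamma_{11}$ and $\Gamma_{22}$. The next theorem makes them explicit in terms of
\[
\omega_{\mathrm Q}(t)=\frac1{1-t^2}+\frac{t\arcsin t}{(1-t^2)^{3/2}} .
\]

\begin{theorem}\label{explicit}
Assume C1, C2 and $\E S^{-1}<\infty$.
\begin{enumerate}
\item[\rm(a)] For the quadrant measure, Theorem \ref{main} holds with $\omega=\omega_{\mathrm Q}$, $\theta_c=1$ and
\begin{equation}\label{closed}
\Lambda(0)=2\int_0^1\sqrt{\omega(t)}\,dt,\qquad
\Lambda'(\theta)=\int_0^1\Big(1-\frac{\omega(t)}{\theta^2}\Big)_+dt\quad(\theta>0).
\end{equation}
\item[\rm(b)] If $S$ is constant, the same is true for the Spearman and Kendall measures, with $\omega(t)=\omega_{\mathrm Q}(t/2)$.
\item[\rm(c)] If $S$ is not constant, Theorem \ref{main} holds for the Kendall measure with $\theta_c>1$.
\end{enumerate}
\end{theorem}

\subsection{Some general comments}

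The conditions on the association measure hold in the standard cases.

\begin{lemma}\label{examples}
If $\E S^{-1}<\infty$, then $\rho_{\mathrm Q}$, $\rho_{\mathrm K}$ and $\rho_{\mathrm{GK}}$ satisfy C3 and C4. If $S$ is constant, so does $\rho_{\mathrm S}$.
\end{lemma}

The condition $\E S^{-1}<\infty$ says that the projections have a bounded density. It puts no restriction on the tails, and it holds for all Student processes.

The threshold $\theta=1$ cannot be lowered, even with clean Gaussian data and known marginal laws. This follows from the standard second moment method (see Banks et al., 2018). We record the version that fits our regime.

\begin{proposition}\label{optimal}
Assume C1 with $k_n=0$, $S=1$ and $\mu=0$, and let $\rho_0/\eps_n\to\theta<1$. Draw $\phi_1$ and $\psi_1$ independently and uniformly from the unit spheres of $\cH_d$ for the inner products given by $\Gamma_{11}$ and $\Gamma_{22}$. Let $\Gamma_{12}v=\rho_0\langle v,\Gamma_{22}\psi_1\rangle\Gamma_{11}\phi_1$. Then every estimator $\widehat u$ satisfies $\E\,\cL^X(\widehat u,\phi_1)=O(d^{-1/2})$.
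\end{proposition}

Formally, the Pearson correlation has $\omega\equiv1$. This gives $\Lambda(0)=2$ and $\Lambda'(\theta)=(1-\theta^{-2})_+$, which is the small $d/n$ form of the random matrix results quoted in Section 1. The table lists rounded values of \eqref{closed} for Gaussian curves.

\begin{center}
\begin{tabular}{lccccc}
\hline
Measure&$\theta_c$&$\Lambda(0)$&$\Lambda'(1.5)$&$\Lambda'(2)$&$\Lambda'(4)$\\
\hline
Pearson&1&2&0.56&0.75&0.94\\
Spearman, Kendall&1&2.19&0.46&0.70&0.92\\
Quadrant&1&6.12&0.24&0.43&0.74\\
\hline
\end{tabular}
\end{center}

Robustness is thus paid for by a larger spurious correlation and by a lower accuracy above the threshold. Neither cost is given by the usual efficiency. Rescaling the Pearson value of $\Lambda(0)$ by the asymptotic standard deviation would give $2.09$ and $3.14$, instead of $2.19$ and $6.12$.

\begin{remark}
Suppose that a roughness penalty $\tau_n\Psi$ is added as in (3.7) of Boente and Kudraszow (2020), with the mad as scale and the co--association induced by $\rR$. Suppose also that $\tau_n\sup_{u\in\cH_d}\Psi(u)/\langle u,\Gamma_{ss}u\rangle\to0$ for $s=1,2$. By \eqref{VC} below, the sample mad is uniformly consistent over standardized directions in $\cH_d$. The penalized criterion is therefore $r_n^2\{1+o_p(1)\}$ uniformly. Its maximizers satisfy \eqref{est}, so both theorems apply to them.
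\end{remark}

\section{Conclusion}

Under C1--C4, the limits of the robust basis expansion estimators are determined by $n\rho_0^2/d$ and by one function $\omega$, computed from the influence function. For Gaussian curves, three classical rank and sign measures attain the optimal recovery threshold and tolerate $o(\sqrt{nd})$ outliers.

The results concern global maximizers and give no rate of convergence. They do not cover unequal dimensions for the two curves, several canonical correlations of the critical order, or a penalty that remains active in the limit.

\appendix
\section{Appendix}

Throughout, $K$ denotes a constant that does not depend on $n$ and may change from line to line.

By invariance we take $\mu=0$. Choose a basis of $\cH_d$ that is orthonormal for $\langle\cdot,\Gamma_{11}\cdot\rangle$ and in which $\langle u,\Gamma_{11}\phi_1\rangle$ is a nonnegative multiple of the first coordinate of $u$. Do the same for $\Gamma_{22}$ and $\psi_1$. Pairs of directions then correspond to points $\sigma=(a,b)$ of $\T=\Sp\times\Sp$, where $\Sp$ is the unit sphere of $\R^d$. By C2 and \eqref{rankone}, uniformly on $\T$,
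\begin{equation}\label{coord}
\cL^X(u,\phi_1)=a_1^2+o(1),\quad \cL^Y(v,\psi_1)=b_1^2+o(1),\quad r(\sigma)=\eps_n\{\theta a_1b_1+o(1)\}.
\end{equation}

The scores of an uncontaminated observation are $Z=S(x,y)$. Here $x$ and $y$ are jointly Gaussian, each is $N(0,I_d)$, and their cross--covariance has norm at most $\rho_0$. Put $h_\sigma(Z)=h(Sa^\top x,Sb^\top y)$ and
\[
U_n(\sigma)=\frac1{\sqrt{nd}}\sum_{i=1}^n\{h_\sigma(Z_i)-\E h_\sigma(Z)\},
\]
where the sum is over the uncontaminated sample.

For $\sigma,\sigma'\in\T$, the overlaps are $R_1=a^\top a'$ and $R_2=b^\top b'$. We write $\sigma\sim_\delta\sigma'$ if $|a-a'|\le\delta$ and $|b-b'|\le\delta$.

\subsection{Reduction to a Gaussian field}

\begin{lemma}\label{linear}
Under C1--C4, $\sup_\T|r_n(\sigma)/\eps_n-\theta a_1b_1-U_n(\sigma)|\cp0$. Moreover, $\omega(0)\ge1$.
\end{lemma}

\begin{proof}
Let $\mathcal D$ consist of the sets $A\setminus A'$, where $A$ and $A'$ are intersections of at most four half--spaces of $\R^{2d}$. Its Vapnik--Chervonenkis dimension is at most $Kd$. Let $V_n(\delta)$ be the largest absolute difference between the empirical and the true probability of $\{Z\in A\}$, over the sets $A\in\mathcal D$ of probability at most $\delta$. For fixed $\delta\in(0,1]$ and large $n$,
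\begin{equation}\label{VC}
\E V_n(\delta)\le K\eps_n\sqrt{\delta\log(e/\delta)}\le K\eps_n\delta^{1/4},\qquad
\operatorname{Var}V_n(\delta)\le1/n=o(\eps_n^2).
\end{equation}
The first bound is the local maximal inequality for such classes (Boucheron et al., 2013, Chapter 13). The second is the Efron--Stein inequality.

The density of a standard normal pair with correlation $r$, relative to an independent pair, is Mehler's kernel
\begin{equation}\label{Mehler}
\ell_r=\sum_{k\ge0}r^k\mathsf H_k(N_1)\mathsf H_k(N_2),
\end{equation}
where the $\mathsf H_k$ are the orthonormal Hermite polynomials. By the Cauchy--Schwarz inequality, for $|r|\le1/2$,
\begin{equation}\label{bias}
|P_r(C)-P_0(C)|\le2|r|P_0(C)^{1/2},\qquad \int h\,dP_r=r\,\E\widehat h_{11}(S)+O(r^2).
\end{equation}
Hence C4(b) applies to $P_r$ as $r\downarrow0$, and C3 forces $\E\widehat h_{11}(S)=1$. It follows that $\omega(0)=c_{11}\ge1$.

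Let $Q_n^\sigma$ be the empirical law of the observed projections. The replaced observations change it by $o(\eps_n)$ in total variation. By \eqref{VC} and \eqref{bias}, there is a sequence $j_n\to\infty$ such that, with probability tending to one, every $Q_n^\sigma$ belongs to the deterministic set
\[
\mathcal Q_n=\Big\{Q:\sup_{C\in\cC,\,P_0(C)\le1/j}|Q(C)-P_0(C)|\le K\eps_nj^{-1/4}\ \text{ for }1\le j\le j_n\Big\}.
\]
Every sequence $Q_n\in\mathcal Q_n$ satisfies \eqref{regular} with $\eta_n=\eps_n$. Therefore $\sup_{Q\in\mathcal Q_n}|\rR(Q)-\int h\,dQ|=o(\eps_n)$. Since $h$ is bounded, \eqref{bias} gives $\int h\,dQ_n^\sigma=\eps_nU_n(\sigma)+r(\sigma)+o(\eps_n)$ uniformly. The claim follows from \eqref{coord}.
\end{proof}

For $M\ge2$, let $\xi_M$ be the part of \eqref{xi} with $j+k\le M$. Put $\zeta_M(t)=\xi_M(t,t)/2$ and $\omega_M=\zeta_M''$, and define $J_M$ and $\Lambda_M$ by \eqref{Lambda} with $\omega_M$ in place of $\omega$. Let $H_M$ be a centred Gaussian field on $\T$ with covariance $\xi_M(R_1,R_2)$. It can be realized as a polynomial with independent Gaussian coefficients. For $\vartheta\ge0$ we use the two drifts
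\[
f_{1,\vartheta}(\sigma)=\vartheta a_1b_1\ \le\ f_{2,\vartheta}(\sigma)=\vartheta(a_1^2+b_1^2)/2 .
\]

\begin{lemma}\label{gauss}
Assume C1--C4. With $K$ independent of $M$,
\begin{equation}\label{osc}
\E\sup_{\sigma\sim_\delta\sigma'}|H_M(\sigma)-H_M(\sigma')|\le K\sqrt d\,\delta^{1/8},\qquad0<\delta\le2 .
\end{equation}
If $f$ is either drift, then $\operatorname{Var}\sup_\T(f+U_n)\to0$ and
\[
\lim_{M\to\infty}\limsup_{n\to\infty}\Big|\E\sup_\T(f+U_n)-\E\max_\T(f+H_M/\sqrt d)\Big|=0 .
\]
\end{lemma}

\begin{proof}
The Efron--Stein inequality bounds the variance by $K/d$.

Let $\sigma\sim_\delta\sigma'$, and take a half--plane with unit normal $(w_1,w_2)$ and offset $c$. Put $W=w_1a^\top x+w_2b^\top y$, and define $W'$ in the same way from $\sigma'$. For large $n$, $\operatorname{Var}W\ge1/2$ and $\E(W-W')^2\le2\delta^2$. The half--plane can separate the two projections of $Z$ only if $|W-c/S|\le\sqrt\delta$ or $|W-W'|>\sqrt\delta$. This has probability at most $K\sqrt\delta$. By C4(a) and \eqref{VC},
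\[
\E(h_\sigma-h_{\sigma'})^2\le K\sqrt\delta,\qquad
\limsup_n\E\sup_{\sigma\sim_\delta\sigma'}|U_n(\sigma)-U_n(\sigma')|\le K\delta^{1/8}.
\]
The first bound also holds when $x$ and $y$ are independent. Its left side is then $2\{\xi(1,1)-\xi(R_1,R_2)\}$, which is at least $\E\{H_M(\sigma)-H_M(\sigma')\}^2$. For $\delta\le1$, the space $\T$ has a $\delta$--net $\mathcal N$ with at most $(3/\delta)^{2d}$ points. Dudley's entropy bound now gives \eqref{osc}.

The pair $(h_\sigma,h_{\sigma'})$ depends on $(x,y)$ only through a four--dimensional Gaussian vector whose covariance is within $\rho_0$ of the identity in operator norm. The law of this vector is within $K\rho_0$ of $N(0,I_4)$ in total variation. Hence
\begin{equation}\label{cov}
|\operatorname{Cov}(h_\sigma,h_{\sigma'})-\xi_M(R_1,R_2)|\le K\rho_0+v_M,\qquad v_M=\sum_{j+k>M}c_{jk}\to0 .
\end{equation}

We now use Lindeberg's method, as in Chatterjee (2005). For a field $F$, the quantity
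\[
\frac1{\beta d}\log\sum_{\sigma\in\mathcal N}e^{\beta d\{f(\sigma)+F(\sigma)\}}
\]
is within $2\log(3/\delta)/\beta$ of $\max_{\mathcal N}(f+F)$. Start with $F=U_n$, and replace the centred summands $h_\sigma(Z_i)-\E h_\sigma$ one at a time by independent copies of $H_M$. The final field has the law of $H_M/\sqrt d$.

A summand $w$ contributes $\Upsilon(\beta\eps_n)/(\beta d)$, where $\Upsilon(s)=\log\langle e^{sw}\rangle$ and $\langle\cdot\rangle$ is an average over $\mathcal N$ whose weights are independent of $w$. We have $\Upsilon(0)=0$ and $\E\Upsilon'(0)=0$. By \eqref{cov}, the replacement changes $\E\Upsilon''(0)$ by at most $2(K\rho_0+v_M)$. Jensen's inequality gives
\[
|\Upsilon'''(s)|\le8\langle|w|^3e^{sw}\rangle\langle e^{-sw}\rangle .
\]
For $0\le s\le1$ this has expectation at most $K$, by the Cauchy--Schwarz inequality, because each $w(\sigma)$ is bounded or is Gaussian with bounded variance.

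Adding the $n$ replacements and the approximation errors, we see that for large $n$ the difference in the statement is at most
\[
K\{\delta^{1/8}+\beta^{-1}\log(3/\delta)+\beta(\rho_0+v_M)+\beta^2\eps_n\}.
\]
Let $n\to\infty$, $M\to\infty$, $\beta\to\infty$ and $\delta\to0$, in this order.
\end{proof}

\subsection{The maximum of the Gaussian field}

The following proposition is the main step.

\begin{proposition}\label{ground}
For $M\ge2$, $\vartheta\ge0$ and $i=1,2$, we have $\E\max_\T(f_{i,\vartheta}+H_M/\sqrt d)\to\Lambda_M(\vartheta)$ as $d\to\infty$.
\end{proposition}

In this subsection $M$ is fixed, and we drop it from $H_M,\xi_M,\zeta_M,\omega_M,J_M$ and $\Lambda_M$. We use three published results.

\begin{description}
\item[F1] (Chen and Sen, 2017, Theorem 1; see also Jagannath and Tobasco, 2017.) Let $\zeta$ be a nonzero even polynomial with nonnegative coefficients and $\zeta(0)=0$. Let $H^\circ$ be a centred Gaussian field on $\Sp$ with covariance $\zeta(a^\top a')$. For $\nu\in\R$,
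\[
\lim_{d\to\infty}\E\max_{a\in\Sp}\{\nu a_1+H^\circ(a)/\sqrt d\}=G(\nu):=\frac12\inf_{g\in\cG}\Big\{\nu^2g(0)+\int_0^1(\zeta''g+1/g)\Big\}.
\]
In the notation of Chen and Sen, $g(t)=L-\int_0^t\alpha$.

\item[F2] (Ruelle cascades; Panchenko, 2013, Chapters 2 and 4.) Let $0<m_1<\dots<m_L<1$. There are random weights $w_\alpha>0$, $\alpha\in\mathbb N^L$, whose sum $W$ satisfies $\E|\log W|<\infty$, with the following property. Attach i.i.d.\ marks, independent of the weights, to the initial segments $\alpha|k$, $1\le k\le L$. Let $F_L$ be a function of $L$ marks with $\E e^{|F_L|}<\infty$, and let $F^\alpha$ be its value at the marks of $\alpha|1,\dots,\alpha|L$. Define $F_{k-1}=m_k^{-1}\log\E_ke^{m_kF_k}$, where $\E_k$ integrates the $k$th mark. Then $\sum_\alpha w_\alpha e^{F^\alpha}$ has the law of $e^{F_0}W$. Moreover, two indices drawn independently with probabilities proportional to $w_\alpha e^{F^\alpha}$ satisfy $\alpha|k=\alpha'|k$ with overall probability $1-m_k$.

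\item[F3] (Ultrametricity and positivity; Panchenko, 2013, Chapters 1 and 2.) Let $(T^{ll'})_{l,l'\ge1}$ be a random symmetric nonnegative definite array with unit diagonal, whose law is invariant under finite permutations of the indices. Suppose that it satisfies the Ghirlanda--Guerra identities
\begin{equation}\label{GG}
N\,\E\{F\chi(T^{1,N+1})\}=\E F\;\E\chi(T^{12})+\sum_{l=2}^N\E\{F\chi(T^{1l})\}
\end{equation}
for all $N\ge2$, all bounded measurable $\chi$ and all bounded measurable functions $F$ of $(T^{ll'})_{l,l'\le N}$. Then $T^{12}\ge0$ and $T^{23}\ge\min(T^{12},T^{13})$ almost surely.
\end{description}

Since $f_{1,\vartheta}\le f_{2,\vartheta}$, it suffices to prove the lower bound for $f_{1,\vartheta}$ and the upper bound for $f_{2,\vartheta}$.

\begin{proof}[Proof of the lower bound in Proposition \ref{ground}]
For odd $j$ and $k$, we have $r_1^jr_2^k\le(jr_1^{j+k}+kr_2^{j+k})/(j+k)$. As $c_{jk}=c_{kj}$, it follows that $\xi(r_1,r_2)\le\zeta(r_1)+\zeta(r_2)$, with equality at $(1,1)$. Let $H_1^\circ$ and $H_2^\circ$ be independent fields as in F1. The Sudakov--Fernique inequality for fields with a common mean gives
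\[
\E\max_\T(f_{1,\vartheta}+H/\sqrt d)\ge\E\max_\T\big[\vartheta a_1b_1+\{H_1^\circ(a)+H_2^\circ(b)\}/\sqrt d\big].
\]
If $\vartheta=0$, the right side tends to $2G(0)=\Lambda(0)$.

Let $\vartheta>0$, and let $\nu$ be a point where the convex function $G$ is differentiable. Let $a$ maximize $\nu a_1+H_1^\circ(a)/\sqrt d$, and let $b$ maximize $\nu b_1+H_2^\circ(b)/\sqrt d$. These maxima are convex in $\nu$ and have subgradients $a_1$ and $b_1$. By Gaussian concentration they converge in probability to $G$ at every point. Hence $a_1$ and $b_1$ both tend to $G'(\nu)$ in probability. Since
\[
\vartheta a_1b_1\ge\nu(a_1+b_1)-\nu^2/\vartheta-\vartheta(a_1-b_1)^2/4,
\]
the lower limit that we seek is at least $2G(\nu)-\nu^2/\vartheta$. By continuity, this holds for every $\nu$.

The function $V(c)=\inf\{J(g):g\in\cG,\ g(0)\le c\}$ is finite, convex and nonincreasing on $(0,\infty)$. Choose $\nu$ so that $-\nu^2$ is a subgradient of $V$ at $1/\vartheta$. Every $g\in\cG$ then satisfies $J(g)+\nu^2g(0)\ge V(1/\vartheta)+\nu^2/\vartheta$. Therefore $2G(\nu)-\nu^2/\vartheta\ge\Lambda(\vartheta)$.
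\end{proof}

For the upper bound we must show that the upper limit is at most $J(g)$ for each feasible $g$. Replace $g$ by $(1-\epsilon)g+\epsilon g(0)(2-t^2)/4$, and then interpolate linearly on a fine grid. Since $\omega$ is bounded, this increases $J$ by an arbitrarily small amount. We may thus assume that $g$ is piecewise linear on $[0,1]$, with knots $0=t_0<\dots<t_L=1$ and slopes $-\gamma_k$, and that
\[
0<\gamma_1<\dots<\gamma_L,\qquad g(1)>0,\qquad\vartheta g(0)<1 .
\]
Fix $\beta>\gamma_L$ and put
\[
m_k=\frac{\gamma_k}\beta,\qquad q_k=\frac{\beta t_k}{\beta+g(1)},\qquad\lambda_k=\frac{g(t_k)}{\beta+g(1)},
\]
with $m_0=0$ and $m_{L+1}=1$. Then $\lambda_L=1-q_L$, $\lambda_{k-1}-\lambda_k=m_k(q_k-q_{k-1})$ and $\beta\vartheta\lambda_0<1$.

Let $p$ be the step function equal to $q_k$ on $[m_k,m_{k+1})$, and let $I_k=\int_{m_k}^1p$. Downward induction on $k$ gives
\begin{equation}\label{Ik}
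1-I_k=\lambda_k+m_kq_k=\lambda_{k-1}+m_kq_{k-1},\qquad1\le k\le L .
\end{equation}
Define
\[
\cA=\beta^2\Big\{\zeta(1)-\int_0^1\zeta(p)\Big\},\qquad
\cB=\sum_{k=1}^L\frac1{m_k}\log\frac{\lambda_{k-1}}{\lambda_k}+\log\lambda_L .
\]
The sum in $\cB$ equals $\beta\int_0^11/g$, and $\log\lambda_L<0$. Also, as $\beta\to\infty$,
\[
\frac\cA\beta=\beta\{\zeta(1)-\zeta(q_L)\}+\sum_{k=1}^L\gamma_k\{\zeta(q_k)-\zeta(q_{k-1})\}
\longrightarrow\zeta'(1)g(1)-\int_0^1\zeta'g'=\int_0^1\omega g .
\]
Consequently,
\begin{equation}\label{AB}
\limsup_{\beta\to\infty}(\cA+\cB)/\beta\le J(g).
\end{equation}

Until the last step of the proof, $g$ and $\beta$ are fixed and constants may depend on them. Take the weights of F2 and independent marks $z_{\alpha|k}\sim N(0,I_d)$. For $y\in[0,\infty)^L$, put $z_\alpha(y)=\sum_k\sqrt{y_k}\,z_{\alpha|k}$ and
\[
\Psi_d(y)=\E\log\sum_\alpha\frac{w_\alpha}W\int_\Sp\exp\{\sqrt d\,z_\alpha(y)^\top a+\beta\vartheta d\,a_1^2/2\}\,da ,
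\]
where $da$ is the uniform probability on $\Sp$.

\begin{lemma}\label{initial}
Uniformly in $y$, we have $2\Psi_d(y)/d-\sum_k(1-I_k)y_k\le\cB+o(1)$. For each large $d$, the left side tends to $-\infty$ as $|y|\to\infty$.
\end{lemma}

\begin{proof}
Put $D_0=1/\lambda_0$ and $D_k=D_{k-1}+m_ky_k$, so that $D_k\ge D_0>\beta\vartheta$. As in Talagrand (2006), we compare the sphere with a Gaussian vector $v\sim N(0,I_d/D_L)$. By the symmetry $a\mapsto-a$, the integral
\[
\Omega(\varrho)=\int_\Sp\exp(\varrho z^\top a+\beta\vartheta\varrho^2a_1^2/2)\,da
\]
is nondecreasing in $\varrho\ge0$. Hence
\[
\Omega(\sqrt d)\,\mathbb P(|v|^2\ge d)\le\E\,\Omega(|v|)
=\Big(1-\frac{\beta\vartheta}{D_L}\Big)^{-1/2}\exp\Big\{\frac{z_1^2}{2(D_L-\beta\vartheta)}+\sum_{j>1}\frac{z_j^2}{2D_L}\Big\}.
\]
Comparing $v$ with a standard Gaussian vector on the shell $d\le|v|^2\le d+1$ gives
\[
\mathbb P(|v|^2\ge d)\ge K^{-1}d^{-1/2}\exp\{-d(D_L-1-\log D_L)/2-D_L/2\}.
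\]
For $my<D$ we have
\[
\frac1m\log\E\exp\frac{m(z+\sqrt yN_1)^2}{2D}=\frac{z^2}{2(D-my)}+\frac1{2m}\log\frac D{D-my}.
\]
Apply the recursion of F2 to each coordinate with this identity. The first coordinate contributes at most $KD_L$, and we obtain
\begin{equation}\label{psi}
\frac2d\Psi_d(y)\le D_L-1-\log D_L+\sum_{k=1}^L\frac1{m_k}\log\frac{D_k}{D_{k-1}}+K\frac{D_L+\log d}d .
\end{equation}

Let $e_k=1/m_k-1/m_{k+1}>0$, so that $\sum_{k=1}^Le_k=1/m_1-1$. Summation by parts, with \eqref{Ik} and $D_0\lambda_0=1$, gives
\begin{gather*}
\sum_k(1-I_k)y_k=D_L-\frac1{m_1}+\sum_ke_kD_k\lambda_k,\\
-\log D_L+\sum_k\frac1{m_k}\log\frac{D_k}{D_{k-1}}=\cB+\sum_ke_k\log(D_k\lambda_k).
\end{gather*}
Thus \eqref{psi} becomes
\[
\frac2d\Psi_d(y)-\sum_k(1-I_k)y_k\le\cB-\sum_ke_k\{D_k\lambda_k-1-\log(D_k\lambda_k)\}+K\frac{D_L+\log d}d .
\]
Each expression in braces is nonnegative, and the one with $k=L$ grows linearly in $D_L$. Both claims follow.
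\end{proof}

The next lemma takes the place of convexity of $\xi$.

\begin{lemma}\label{sync}
Let $R^{ll'}=(R_1^{ll'},R_2^{ll'})$ be a pair of symmetric nonnegative definite arrays with unit diagonal. Suppose that their joint law is invariant under finite permutations and that \eqref{GG} holds with $T=R$. Suppose also that
\begin{equation}\label{tail}
I_k\le c(1-m_k)+\E(R_s^{12}-c)_+\qquad\text{for all }c\in\R,\ 1\le k\le L,\ s=1,2 .
\end{equation}
Then $\E\,\xi(R^{12})\ge\int_0^1\xi(p,p)$.
\end{lemma}

\begin{proof}
We first recall the synchronization argument of Panchenko (2015). Fact F3 applies to $R_1$, to $R_2$ and to $(R_1+R_2)/2$. In each of these arrays, the smallest of the entries $12$, $13$ and $23$ is therefore attained at least twice.

Suppose that the support of $R^{12}$ contains points $r$ and $r'$ with $r_1<r_1'$ and $r_2>r_2'$. By \eqref{GG} with $N=2$, the event $\{R_1^{12}<R_1^{13},\ R_2^{12}>R_2^{13}\}$ has positive probability. On this event $R_1^{23}=R_1^{12}$ and $R_2^{23}=R_2^{13}$. The entry $23$ of $R_1+R_2$ is then strictly smaller than the other two, which is impossible.

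The support is thus totally ordered. Hence $R^{12}$ has the law of $(Q_1,Q_2)$ under Lebesgue measure on $(0,1)$, where $Q_s\ge0$ is the quantile function of $R_s^{12}$.

Taking $c=Q_s(m_k)$ in \eqref{tail} gives $\int_m^1Q_s\ge\int_m^1p$ for $m=m_1,\dots,m_L$. This also holds for $m=1$, and it holds for $m=0$ because $p=0$ on $[0,m_1)$. The left side is concave in $m$ and the right side is linear between these points, so the inequality holds for all $m\in[0,1]$. It follows that $\int_0^1w\,(Q_s-p)\ge0$ for every bounded, nonnegative, nondecreasing $w$.

On $[0,1]^2$, the function $\xi$ is convex in each variable separately, and its partial derivatives are nonnegative and nondecreasing in both variables. Therefore
\[
\int\xi(Q_1,Q_2)\ge\int\xi(p,Q_2)+\int\partial_1\xi(p,Q_2)(Q_1-p)\ge\int\xi(p,Q_2).
\]
The same step in the second variable completes the proof.
\end{proof}

\begin{proof}[Proof of the upper bound in Proposition \ref{ground}]
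\emph{Step 1: an auxiliary maximization.}
List the nonconstant monomials in two variables as $\chi_1,\chi_2,\dots$. For $j\le\log d$, let $B_j$ be a centred Gaussian field on $\T$ with covariance $\chi_j(R_1,R_2)$. Let $z^1$ and $z^2$ be two copies of the marks. All these objects, the field $H$ and the weights are independent.

For $t\in[0,1]$, $y=(y_1,y_2)\in[0,\infty)^{2L}$ and $x\in\R^{\lfloor\log d\rfloor}$, define
\begin{multline*}
\Phi(t,y,x)=\log\sum_\alpha\frac{w_\alpha}W\int_\T\exp\Big\{\beta\sqrt{td}\,H(\sigma)+\beta d\,f_{2,\vartheta}(\sigma)\\
+\sqrt d\,z_\alpha^1(y_1)^\top a+\sqrt d\,z^2_\alpha(y_2)^\top b+d^{3/8}\sum_jx_jB_j(\sigma)\Big\}\,da\,db .
\end{multline*}
Let $\langle\cdot\rangle$ denote the average over independent draws $(\sigma^l,\alpha^l)$ from the probability measure obtained by normalizing this integrand, and let $R^{ll'}$ be their overlaps. Gaussian integration by parts gives
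\begin{align}
\partial_t\E\Phi&=\tfrac12\beta^2d\,\{\xi(1,1)-\E\langle\xi(R^{12})\rangle\},\label{dt}\\
\partial_{y_{sk}}\E\Phi&=\tfrac12d\,\{1-\E\langle R_s^{12}1_{\{\alpha^1|k=\alpha^2|k\}}\rangle\},\label{dy}\\
\partial_{x_j}\E\Phi&=d^{3/4}x_j\{1-\E\langle\chi_j(R^{12})\rangle\}.\label{dx}
\end{align}
By continuity, these hold as one--sided derivatives on the boundary.

Fix $\eta>0$ and put
\[
\Xi(t,y,x)=\E\Phi(t,y,x)-dt(\cA+\eta)-\frac d2\sum_{s,k}(1-I_k)y_{sk}-4d^{3/4}\sum_j(x_j-2)^2 .
\]
The recursion in F2 is additive over independent marks, so $\E\Phi(0,y,0)=\Psi_d(y_1)+\Psi_d(y_2)$. By Jensen's inequality,
\begin{equation}\label{Jensen}
\E\Phi(t,y,x)\le\Psi_d(y_1)+\Psi_d(y_2)+\beta^2dt\,\xi(1,1)/2+d^{3/4}|x|^2/2 .
\end{equation}
By Lemma \ref{initial}, for large $d$ the function $\Xi$ attains its maximum at some point $(t^*,y^*,x^*)$. Equation \eqref{dx} gives $8(x_j^*-2)=x_j^*\{1-\E\langle\chi_j(R^{12})\rangle\}$, and so $2\le x_j^*\le8/3$.

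\emph{Step 2: the identities \eqref{GG} at the maximizer.}
We first show that $\E|\Phi-\E\Phi|\le K\sqrt d$ whenever $\max_j|x_j|\le4$, uniformly in $t$ and $y$. Condition on $H$ and the $B_j$. By F2, $\Phi=F_0+\log W'-\log W$, where $W'$ has the law of $W$ and $F_0$ is the conditional mean of $\Phi$. Thus $\E|\Phi-F_0|\le K$. Moreover, $F_0$ is a $K\sqrt d$--Lipschitz function of the standard Gaussian coefficients of $H$ and the $B_j$. The Gaussian Poincar\'e inequality gives the bound.

Fix $j$. Let $\varphi(\epsilon)$ be the value of $\Phi$ at the maximizer after adding $\epsilon$ to $x_j^*$, and let $\bar\varphi=\E\varphi$. The function $\varphi$ is convex, and maximality gives
\begin{equation}\label{quad}
\bar\varphi(\epsilon)\le\bar\varphi(0)+\epsilon\bar\varphi'(0)+4d^{3/4}\epsilon^2 .
\end{equation}
Hence $\bar\varphi''(0)\le8d^{3/4}$, which means that $\E\langle(B_j-\langle B_j\rangle)^2\rangle\le8$.

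By convexity, $\varphi'(0)$ lies between the difference quotients of $\varphi$ at $-\epsilon$ and $\epsilon$. With \eqref{quad}, this gives
\[
\E|\varphi'(0)-\bar\varphi'(0)|\le4d^{3/4}\epsilon+K\sqrt d/\epsilon,\qquad0<\epsilon\le1 .
\]
Take $\epsilon=d^{-1/8}$ and note that $\varphi'(0)=d^{3/8}\langle B_j\rangle$. The two estimates yield
\begin{equation}\label{conc}
\E\big\langle|B_j-\E\langle B_j\rangle|\big\rangle\le Kd^{1/4}.
\end{equation}

Let $F$ be a continuous function of the overlaps of $N$ draws. Another integration by parts gives
\begin{multline*}
\E\langle FB_j(\sigma^1)\rangle-\E\langle F\rangle\,\E\langle B_j\rangle\\
=d^{3/8}x_j^*\Big\{\E\langle F\rangle\E\langle\chi_j(R^{12})\rangle+\sum_{l=2}^N\E\langle F\chi_j(R^{1l})\rangle-N\,\E\langle F\chi_j(R^{1,N+1})\rangle\Big\}.
\end{multline*}
By \eqref{conc}, the expression in braces is $O(d^{-1/8})$. Polynomials are dense in $C([-1,1]^2)$. Hence every subsequential limit in law of the array $(R^{ll'})$ satisfies \eqref{GG}.

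\emph{Step 3: $t^*=0$ for large $d$.}
Suppose that $t^*>0$ for infinitely many $d$. At these maximizers $\partial_t\Xi\ge0$, so \eqref{dt} gives
\begin{equation}\label{contra}
\E\langle\xi(R^{12})\rangle\le\int_0^1\xi(p,p)-2\eta/\beta^2 .
\end{equation}
Also $\partial_{y_{sk}}\Xi\le0$, whether or not $y^*_{sk}=0$. By \eqref{dy} and the last assertion of F2, for every real $c$,
\[
I_k\le\E\langle R_s^{12}1_{\{\alpha^1|k=\alpha^2|k\}}\rangle\le c(1-m_k)+\E\langle(R_s^{12}-c)_+\rangle .
\]
Take a subsequence along which the overlap array converges in law. Its limit satisfies the hypotheses of Lemma \ref{sync}, and the conclusion of that lemma contradicts \eqref{contra}.

\emph{Step 4: conclusion.}
Since $t^*=0$, inequality \eqref{Jensen} and Lemma \ref{initial} give
\[
\max\Xi\le d\,\cB+o(d)+Kd^{3/4}\log d .
\]
Adding an independent centred field cannot decrease $\E\Phi$, by Jensen's inequality. Evaluating $\Xi$ at $t=1$, $y=0$ and $x=(2,\dots,2)$, and then letting $\eta\to0$, we get
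\[
\limsup_d\E\Phi(1,0,0)/d\le\cA+\cB .
\]
The set $\{\sigma':\sigma'\sim_\delta\sigma\}$ has measure at least $(\delta/3)^{2d}$. Restrict the integral in $\Phi(1,0,0)$ to this set around a maximizer of $f_{2,\vartheta}+H/\sqrt d$. By \eqref{osc},
\[
\E\max_\T(f_{2,\vartheta}+H/\sqrt d)\le\frac{\E\Phi(1,0,0)}{\beta d}+\frac2\beta\log\frac3\delta+K\delta^{1/8},
\]
where $K$ does not depend on $\beta$. Let $d\to\infty$, then $\beta\to\infty$ using \eqref{AB}, and finally $\delta\to0$. The upper limit is at most $J(g)$.
\end{proof}

\subsection{Proofs of the results in Section 4}

\begin{proof}[Proof of Theorem \ref{main}]
We begin with the variational problem. By Proposition \ref{ground}, each $\Lambda_M$ is a limit of convex functions of $\vartheta$. By \eqref{osc} with $\delta=2$, we have $\Lambda_M(\vartheta)\le\vartheta+K$ uniformly in $M$. Since $\omega_M\uparrow\omega$, the sequence $\Lambda_M$ is nondecreasing and bounded above by $\Lambda$.

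Replacing $g$ by $\min\{g,\omega(0)^{-1/2}\}$ preserves feasibility. It increases neither $J_M$ nor $J$, because $\omega\ge\omega_M\ge\omega(0)$. We can thus choose uniformly bounded feasible functions $g^M$ with $J_M(g^M)\le\Lambda_M(\vartheta)+1/M$.

By Helly's theorem, a subsequence converges pointwise to a concave nonincreasing $g\ge0$ with $\vartheta g(0)\le1$. Fatou's lemma gives $J(g)\le\lim_M\Lambda_M(\vartheta)<\infty$, so $g$ is positive on $[0,1)$. Hence $g$ is a minimizer, $\Lambda_M\uparrow\Lambda$, and $\Lambda$ is finite and convex. The minimizer is unique because $J$ is strictly convex and the members of $\cG$ are continuous.

For $\theta,\vartheta>0$, the function $\theta g_\theta/\vartheta$ is feasible at $\vartheta$. Thus
\[
\Lambda(\vartheta)\le\frac\theta\vartheta\int_0^1\omega g_\theta+\frac\vartheta\theta\int_0^1\frac1{g_\theta},
\]
with equality at $\vartheta=\theta$. A convex function that is touched from above by a smooth function is differentiable at the point of contact. So $\Lambda$ is differentiable on $(0,\infty)$.

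(c) The truncation above and uniqueness give $g_0(0)\le\omega(0)^{-1/2}$, and $\omega(0)\ge1$ by Lemma \ref{linear}. The function $g_0$ is feasible exactly when $\theta\le\theta_c$. So $\Lambda$ is constant on $[0,\theta_c]$, and by attainment and uniqueness it is strictly larger beyond $\theta_c$. The claims on $\Lambda'$ follow from convexity and differentiability.

(a) Lemma \ref{gauss}, Proposition \ref{ground} and $\Lambda_M\uparrow\Lambda$ give
\begin{equation}\label{both}
\sup_\T(f_{i,\vartheta}+U_n)\cp\Lambda(\vartheta),\qquad i=1,2,\quad\vartheta\ge0 .
\end{equation}
Take $i=1$ and $\vartheta=\theta$, and apply Lemma \ref{linear}. This proves (a), since $r_n(a,-b)=-r_n(a,b)$.

(b) Let $\widehat\sigma=(\widehat a,\widehat b)$ correspond to $(\widehat\phi,\widehat\psi)$, with signs chosen so that $r_n(\widehat\sigma)\ge0$. By \eqref{est} and (a),
\[
\theta\widehat a_1\widehat b_1+U_n(\widehat\sigma)=\Lambda(\theta)+o_p(1).
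\]
Subtracting this from \eqref{both} gives
\begin{equation}\label{sub}
f_{i,\vartheta}(\widehat\sigma)-\theta\widehat a_1\widehat b_1\le\Lambda(\vartheta)-\Lambda(\theta)+o_p(1).
\end{equation}
Suppose that $\theta>0$. Taking $i=1$ and $\vartheta$ close to $\theta$ on either side shows that $\widehat a_1\widehat b_1\cp\Lambda'(\theta)$. Taking $i=2$ and $\vartheta=\theta$ shows that $\widehat a_1-\widehat b_1\cp0$.

If $\theta=0$, take $i=2$ and $\vartheta=1$ in \eqref{sub}. Since $\Lambda(1)=\Lambda(0)$, this gives $\widehat a_1^2+\widehat b_1^2\cp0$. In both cases (b) follows from \eqref{coord}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{examples}]
Sheppard's formula states that $\E\{\sgn(N)\sgn(N')\}=(2/\pi)\arcsin r$ for a centred normal pair with correlation $r$. Applied conditionally on the mixing variables, it gives C3 for $\rho_{\mathrm Q}$ and $\rho_{\mathrm K}$, and for $\rho_{\mathrm S}$ when $S$ is constant. For $\rho_{\mathrm{GK}}$, C3 holds because $s_\pm^2=2(1\pm r)$ at $P_r$.

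Let $Q=Q_k$ and $\eta=\eta_k$ satisfy \eqref{regular}, and put $\Delta=Q-P_0$. Let $F$ be the distribution function of $SN_1$. Since $\E S^{-1}<\infty$, it has a continuous positive density $f$. Hence the median of every unit projection of $Q$ is $O(\eta)$. Write $\mathsf k_w(z)=\sgn(z_1-w_1)\sgn(z_2-w_2)$. For each function $h$ found below, C4(a) is clear from its formula.

\emph{Quadrant.} Let $m=(m_1,m_2)$ be the marginal medians of $Q$. The function $\mathsf k_m-\mathsf k_0$ is a bounded combination of boundedly many indicators of rectangles whose $P_0$--probabilities tend to zero. Thus $\int(\mathsf k_m-\mathsf k_0)\,d\Delta=o(\eta)$. Conditioning on $S$ and using dominated convergence,
\[
\Big|\int\mathsf k_m\,dP_0\Big|\le|m_1|\,\E\{S^{-1}\min(1,|m_2|/S)\}=o(\eta).
\]
As $\int\mathsf k_0\,dP_0=0$, C4(b) holds with $h=(\pi/2)\mathsf k_0$.

\emph{Kendall.} Put $W(w)=\int\mathsf k_w\,d\Delta$, which is $O(\eta)$ uniformly. Then
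\[
\iint\mathsf k_w(z)\,Q(dz)\,Q(dw)=2\iint\mathsf k_w(z)\,P_0(dw)\,Q(dz)+\int W\,d\Delta .
\]
Cut the plane into $j^2$ rectangles at the quantiles $F^{-1}(i/j)$. By \eqref{regular}, the largest oscillation of $W/\eta$ on a cell tends to zero when $k\to\infty$ and then $j\to\infty$. The integral $|\int W\,d\Delta|$ is at most twice the largest oscillation of $W$ plus $j^2O(\eta^2)$, so it is $o(\eta)$. Hence C4(b) holds with $h(z)=\pi\int\mathsf k_w(z)\,P_0(dw)$.

\emph{Spearman.} Put $A=2F-1$ and $A_s(t)=\int\sgn(t-z_s)\,\Delta(dz)$, which is $O(\eta)$ uniformly. The expectation in the definition of $\rho_{\mathrm S}$ equals
\[
\int A(z_1)A(z_2)\,dQ+\int W\,dQ+O(\eta^2),\qquad W(z)=A_1(z_1)A(z_2)+A(z_1)A_2(z_2).
\]
When $S$ is constant, the coordinates are independent under $P_0$, so $\int W\,dP_0=0$. The partition argument above gives $\int W\,d\Delta=o(\eta)$. Hence $h(z)=\pi A(z_1)A(z_2)$, which in this case is also the function found for Kendall's measure.

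\emph{Gnanadesikan--Kettenring.} Let $c=F^{-1}(3/4)$, and let $w_k\to w$ be unit vectors. Let $m$ and $s$ be the median and the unnormalized mad of $w_k^\top z$ under $Q$. Then $m=O(\eta)$ and $s=c+O(\eta)$.

By \eqref{regular}, lines have $Q$--probability $o(\eta)$. Also, the strip $\{|w_k^\top z-m|\le s\}$ differs from $\{|w^\top z|\le c\}$ by at most four members of $\cC$ whose $P_0$--probabilities tend to zero. Therefore
\[
\tfrac12+o(\eta)=Q(|w_k^\top z-m|\le s)=\tfrac12+2f(c)(s-c)+\Delta(|w^\top z|\le c)+o(\eta).
\]
The vectors $(1/\operatorname{mad}U,\pm1/\operatorname{mad}V)$ have the same length, and their directions tend to $(1,\pm1)/\sqrt2$. Applying the last display to these two directions gives C4(b) with
\[
h(z)=\frac{1\{|z_1-z_2|\le\sqrt2c\}-1\{|z_1+z_2|\le\sqrt2c\}}{2cf(c)} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{explicit}]
Lemma \ref{examples} shows that Theorem \ref{main} applies in all three cases. By Sheppard's formula, $\xi(r_1,r_2)=\arcsin r_1\arcsin r_2$ in (a), and $\xi(r_1,r_2)=4\arcsin(r_1/2)\arcsin(r_2/2)$ in (b). This gives the stated functions $\omega$.

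We claim that $\omega_{\mathrm Q}^{-1/2}$ is concave, that is, $2\omega_{\mathrm Q}\omega_{\mathrm Q}''\ge3(\omega_{\mathrm Q}')^2$. Put $t=\sin x$ and $T=\tan x$, with $0\le x<\pi/2$. With derivatives taken in $t$,
\[
\omega_{\mathrm Q}=\frac{1+xT}{\cos^2x},\qquad
\omega_{\mathrm Q}'=\frac{x+3T+3xT^2}{\cos^3x},\qquad
\omega_{\mathrm Q}''=\frac{4+9xT+15T^2+15xT^3}{\cos^4x}.
\]
Since $T\ge x$,
\[
\{2\omega_{\mathrm Q}\omega_{\mathrm Q}''-3(\omega_{\mathrm Q}')^2\}\cos^6x=8+3(T^2-x^2)+8xT+6xT^3+3x^2T^4>0 .
\]

In both (a) and (b), the function $\min(\omega^{-1/2},1/\theta)$ therefore belongs to $\cG$. It minimizes the integrand of $J$ pointwise under the constraint $g\le1/\theta$, so it is $g_\theta$. In particular, $\theta_c=\sqrt{\omega(0)}=1$. At $g_\theta$ the integrand equals $2\sqrt\omega$ where $\omega\ge\theta^2$, and it equals $\theta+\omega/\theta$ elsewhere. Differentiating in $\theta$ gives \eqref{closed}.

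For (c), we use $\E\{N_1\sgn(sN_1-s'N_2)\}=\sqrt{2/\pi}\,s/\sqrt{s^2+s'^2}$. It shows that Kendall's measure has $\widehat h_{11}(s)=2\,\E\{s^2/(s^2+S^2)\}$, which is strictly increasing in $s$. If $S$ is not constant, then $\theta_c^2\ge\omega(0)=\E\,\widehat h_{11}(S)^2>\{\E\,\widehat h_{11}(S)\}^2=1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{optimal}]
Use fixed orthonormal coordinates for the two inner products, so that $(\phi_1,\psi_1)$ is a uniform point $\sigma=(a,b)$ of $\T$. Then $\cL^X(\widehat u,\phi_1)=(\widehat a^\top a)^2$ for a statistic $\widehat a$ with $|\widehat a|\le1$.

Let $\E_0$ refer to the model with $\Gamma_{12}=0$. The likelihood ratio $L_\sigma$ of the sample is the product of the kernels \eqref{Mehler}, with $r=\rho_0$, at the points $(a^\top x_i,b^\top y_i)$. Hence $\E_0(L_\sigma L_{\sigma'})=(1-\rho_0^2R_1R_2)^{-n}$.

Put $\Sigma=\int_\T L_\sigma\,aa^\top da\,db$, and let $\|\cdot\|_F$ be the Frobenius norm. Then
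\[
\{\E(\widehat a^\top a)^2\}^2=\{\E_0(\widehat a^\top\Sigma\,\widehat a)\}^2\le\E_0\|\Sigma\|_F^2=\E\{R_1^2(1-\rho_0^2R_1R_2)^{-n}\},
\]
where $R_1$ and $R_2$ are the overlaps of two independent uniform points of $\T$.

Fix $c\in(\theta^2,1)$. For large $n$, we have $(1-\rho_0^2R_1R_2)^{-n}\le\exp\{cd(R_1^2+R_2^2)/2\}$. The variables $\sqrt d\,R_1$ and $\sqrt d\,R_2$ are independent, and their even moments are at most those of $N_1$. The last expectation is therefore at most $d^{-1}\E(N_1^2e^{cN_1^2/2})\,\E(e^{cN_1^2/2})=O(1/d)$.
\end{proof}

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Alfons, A., Croux, C. and Filzmoser, P. (2017). Robust maximum association estimators. \emph{J. Amer. Statist. Assoc.} \textbf{112}, 436--445.
\item Alvarez, A., Boente, G. and Kudraszow, N. (2019). Robust sieve estimators for functional canonical correlation analysis. \emph{J. Multivariate Anal.} \textbf{170}, 46--62.
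\item Banks, J., Moore, C., Vershynin, R., Verzelen, N. and Xu, J. (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. \emph{IEEE Trans. Inform. Theory} \textbf{64}, 4872--4894.
\item Bao, Z., Hu, J., Pan, G. and Zhou, W. (2019). Canonical correlation coefficients of high-dimensional Gaussian vectors: finite rank case. \emph{Ann. Statist.} \textbf{47}, 612--640.
\item Bates, E. and Sohn, Y. (2025). Balanced multi-species spin glasses. arXiv:2507.06522.
\item Boente, G. and Kudraszow, N. (2020). Robust smoothed canonical correlation analysis for functional data. arXiv:2011.10576.
\item Boente, G., Salibi\'an Barrera, M. and Tyler, D. (2014). A characterization of elliptical distributions and some optimality properties of principal components for functional data. \emph{J. Multivariate Anal.} \textbf{131}, 254--264.
\item Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
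\item Bykhovskaya, A. and Gorin, V. (2023). High-dimensional canonical correlation analysis. arXiv:2306.16393.
\item Chatterjee, S. (2005). A simple invariance theorem. arXiv:math/0508213.
\item Chen, H.-B., Issa, V. and Mourrat, J.-C. Free energy of non-convex multi-species spin glasses with centered Ising spins. Preprint.
\item Chen, W.-K. and Sen, A. (2017). Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed $p$-spin models. \emph{Comm. Math. Phys.} \textbf{350}, 129--173.
\item Du, H., Hu, H. and Lepsveridze, S. (2026). Optimal spectral algorithms for correlated two-view models in high dimensions. arXiv:2605.19364.
\item Gnanadesikan, R. and Kettenring, J. (1972). Robust estimates, residuals, and outlier detection with multiresponse data. \emph{Biometrics} \textbf{28}, 81--124.
\item Huang, B., Sellke, M. and Sun, N. (2026). Algorithmic threshold for high-dimensional projection pursuit I: general theory. arXiv:2608.29416.
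\item Jagannath, A. and Tobasco, I. (2017). Low temperature asymptotics of spherical mean field spin glasses. \emph{Comm. Math. Phys.} \textbf{352}, 979--1017.
\item Leurgans, S., Moyeed, R. and Silverman, B. (1993). Canonical correlation analysis when the data are curves. \emph{J. Roy. Statist. Soc. B} \textbf{55}, 725--740.
\item Montanari, A. and Zhou, K. (2024). Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time? arXiv:2406.02970.
\item Mourrat, J.-C. (2021). Nonconvex interactions in mean-field spin glass models. \emph{Probab. Math. Phys.} \textbf{2}, 281--339.
\item Panchenko, D. (2013). \emph{The Sherrington--Kirkpatrick Model}. Springer.
\item Panchenko, D. (2015). The free energy in a multi-species Sherrington--Kirkpatrick model. \emph{Ann. Probab.} \textbf{43}, 3494--3513.
\item Talagrand, M. (2006). Free energy of the spherical mean field model. \emph{Probab. Theory Related Fields} \textbf{134}, 339--382.
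\item Wachter, K. (1980). The limiting empirical measure of multiple discriminant ratios. \emph{Ann. Statist.} \textbf{8}, 937--957.
\end{list}}

\end{document}
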